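# An Exact Growth Law for the Learning Rate of Parameter-Free AdaGrad and Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGrad++ and Adam++ use the largest distance traveled from the initialization as their learning rate $\eta_t$. Their known guarantees give the usual rates when this distance levels off. We determine when it does, and how fast it grows otherwise, for noisy convex problems whose solution set is bounded up to a subspace. With base learning rate $c$, almost every convergent run of AdaGrad++ satisfies $\eta_t=t^{c^2\rho/2+o(1)}$, where $\rho$ is an explicit trace. For isotropic noise, $\rho$ is the fraction of flat directions. The critical base learning rate is exactly $\rho^{-1/2}$. For oracles with constant second moment, a ridge penalty $\mu$ stops the growth at height $\mu^{-c^2\rho/(1+c^2\rho)+o(1)}$. Entry-wise preconditioning makes $\rho$ unbounded, so for every $c>0$ both methods diverge almost surely on a fixed two-dimensional problem. Measuring the distance in the norm of the preconditioner restores $\rho\le1$, and no other diagonal weighting does.

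## 1 Introduction

Distance-based step sizes are a simple way to avoid tuning a learning rate. The DoG method of Ivgi et al. (2023) scales SGD by the largest distance from the initial point seen so far. Tao et al. (2024) brought this idea to entry-wise adaptive methods. Their AdaGrad++ and Adam++ divide that distance by $\sqrt d$ and use the result as the learning rate $\eta_t$ of AdaGrad or Adam.

The error bounds of Tao et al. contain the distance traveled, and they are interpreted under the hypothesis that it stays comparable to $\|x_0-x^*\|$. A ridge regression experiment in which $\eta_t$ plateaus supports this hypothesis. The same paper multiplies $\eta_t$ by a base learning rate $c$ and predicts instability for $c>1$. However, the rule contains a feedback loop: noise moves the iterate, the movement raises $\eta_t$, and a larger $\eta_t$ amplifies the noise. We therefore ask:

*On a given problem, what does $\eta_t$ do in the long run, and which value of $c$ is critical?*

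Earlier analyses either leave the distance in the bound or change the algorithm to control it (Table 1). To our knowledge, none identifies its growth rate on a class of problems.

**Table 1.** What is known about the distance traveled by distance-based methods.

| Method | Entry-wise | Distance traveled |
|---|---|---|
| DoG (Ivgi et al., 2023) | no | appears in the bound |
| Tamed DoG (Ivgi et al., 2023; Khaled and Jin, 2024) | no | bounded, using logarithmic damping |
| DADA (Moshtaghifar et al., 2025) | no | bounded, using exact gradients |
| AdaGrad++, Adam++ (Tao et al., 2024) | yes | appears in the bound |
| The same algorithms (this work) | yes | exact almost sure exponent |

Our contributions are as follows.

- **A growth law and a sharp threshold.** If the solution set is bounded, $\eta_t$ plateaus for every $c$, and the last iterate converges at rate $\tilde O(t^{-1/2})$. If it contains flat directions, then $\eta_t=t^{c^2\rho/2+o(1)}$ on convergent runs, and convergence is lost at $c=\rho^{-1/2}$. We also find the height of the plateau under weak ridge regularization.
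- **No base learning rate is safe.** The law extends to Adam++, including constant momentum. For every $c>0$, it yields a two-dimensional problem on which the errors of both methods grow faster than any prescribed power. AdaGrad and DoG both solve this problem.
- **A unique correction.** Weighting the distance by the preconditioner makes every $c<1$ subcritical, whatever the shape of the solution set. It is the only diagonal weighting with this property.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_W^2=x^\top Wx$. Squares, roots and maxima of vectors are entry-wise, and $\mathbf 1$ is the all-ones vector. The relation $a_t=t^{p+o(1)}$ means $\log a_t/\log t\to p$. Constants in almost sure asymptotic bounds may be random. We set $\operatorname{sgn}(0)=1$.

## 2 Review of existing methods and preview of the growth law

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ with a minimizer $x^*$ and minimum $f^*$. At step $t$ we draw $g_t=\mathcal G(x_t)$ with fresh randomness, where $\mathbb E[\mathcal G(x)]\in\partial f(x)$.

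Fix $c,\epsilon,\delta>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\lambda\in(0,1]$. Starting from $\eta_0=\epsilon$ and $m_{-1}=v_{-1}=0$, the methods of Tao et al. iterate

$$
\begin{aligned}
\eta_t&=\max\{\eta_{t-1},\|x_t-x_0\|_{W_t}\},& W_t&=I/d,\\
m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,& \beta_{1t}&=\beta_1\lambda^t,\\
x_{t+1}&=x_t-c\,\eta_tH_t^{-1}m_t,& H_t&=\delta I+\operatorname{diag}(s_t).
\end{aligned}\tag{2.1}
$$

Adam++ has two versions:

- **Case 1:** $s_t=(\sum_{k\le t}g_k^2)^{1/2}$.
- **Case 2:** $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $s_t=((t+1)\max_{k\le t}v_k)^{1/2}$.

AdaGrad++ is Case 1 with $\beta_1=0$, and the default is $c=1$. For comparison we add **Case 0**, with $s_t=(d^{-1}\sum_{k\le t}\|g_k\|^2)^{1/2}\mathbf 1$. For $\beta_1=0$ and $c=1$, this is DoG with a stabilizer $\delta$.

Theorems 3.2 and 4.1 of Tao et al. concern the output $\bar x_{\tau(T)}$, where

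$$
\bar x_t=\frac{\sum_{k<t}\eta_kx_k}{\sum_{k<t}\eta_k},\qquad \tau(T)\in\arg\max_{t\le T}\sum_{k<t}\frac{\eta_k}{\eta_t}.
$$

**Preview.** The following heuristic guides the proofs. Suppose the noise is isotropic and $f$ is flat along a subspace $K$. On the time scale $\log t$, the vector $(x_t-x_0)/(\sqrt d\,\eta_t)$ resembles a Brownian motion reflected in the unit ball of $K$. Noise raises its squared norm at rate $c^2\dim K/d$. Increases of $\eta_t$ lower it at twice the growth rate of $\log\eta_t$. The two effects must balance, which suggests $\eta_t\approx t^{c^2\dim K/(2d)}$.

With a general preconditioner, the gradient returns the iterate to the solution set along an oblique direction. This can amplify the noise by an arbitrarily large factor.

## 3 AdaGrad++: growth law and critical base learning rate

### 3.1 Setting

Let $S(x)=\mathbb E[\mathcal G(x)\mathcal G(x)^\top]$.

**Assumption 3.1.** There are $G,\sigma>0$ such that $\|\mathcal G(x)\|\le G$ almost surely and $S_{ii}(x)\ge\sigma^2$, for all $x$ and $i$.

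**Assumption 3.2.** There is a matrix $\Sigma$ such that $S(y_n)\to\Sigma$ whenever $f(y_n)\to f^*$.

**Assumption 3.3.** The solution set is $Q+K$, with $Q$ compact and $K$ a linear subspace.

Assumption 3.3 implies that $f$ is constant along $K$ and has bounded sublevel sets on $K^\perp$. Hence its subgradients lie in $K^\perp$, and convexity gives a constant $C_f$ with

$$\operatorname{dist}(x,x_0+K)\le C_f(1+f(x)-f^*).\tag{3.1}$$

Assumptions 3.1 and 3.2 hold for smooth Lipschitz objectives with bounded i.i.d. noise in every coordinate. They also hold for least absolute deviation regression with the oracle $\operatorname{sgn}(\langle a,x\rangle-y)a+\zeta$. Here $(a,y)$ is a sampled data point and $\zeta$ is independent noise of the same kind. In this example $K$ is the null space of the design matrix, and $S(x)$ is constant.

Let the columns of $U$ be an orthonormal basis of $K$. For positive diagonal matrices $B$ and $W$, define

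$$J(B)=U(U^\top BU)^{-1}U^\top,\qquad \rho(B,W)=\operatorname{tr}\big(WJ(B)\Sigma J(B)\big),$$

with $J(B)=0$ if $K=\{0\}$. The quantity that governs AdaGrad++ is

$$\rho=\rho(B_*,I/d),\qquad B_*=\operatorname{diag}\big(\Sigma_{11}^{1/2},\dots,\Sigma_{dd}^{1/2}\big).$$

### 3.2 Main results

We begin with the cases in which the plateau hypothesis is correct, or nearly so.

**Theorem 3.4.** Under Assumptions 3.1 and 3.3, the following hold almost surely for all $c,\epsilon>0$.

1. If $K=\{0\}$, then $\sup_t\eta_t<\infty$ and $f(x_t)-f^*=O(t^{-1/2}\log^2t)$.
2. If $\mathcal G$ takes values in $K^\perp$, then $\eta_t=O(\log t)$ and $f(x_t)-f^*=O(t^{-1/2}\log^3t)$.

Part 2 covers plain sampling from a finite sum of convex losses that are bounded below, since each loss is then constant along $K$. Added noise or randomized compression generally has a component in $K$, and the behavior changes. Let $\mathcal C$ be the event that $f(x_t)\to f^*$.

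**Theorem 3.5 (Growth law).** Suppose Assumptions 3.1–3.3 hold.

1. For all $c,\epsilon>0$, almost surely on $\mathcal C$,
$$\eta_t=t^{c^2\rho/2+o(1)},\qquad f(x_t)-f^*\le t^{(c^2\rho-1)/2+o(1)}.\tag{3.2}$$
2. If $c^2\rho<1$, then $\mathbb P(\mathcal C)\to1$ as $\epsilon\to0$.
3. If $c^2\rho>1$, $\Sigma\succ0$ and $K\ne\mathbb R^d$, then $\mathbb P(\mathcal C)=0$ for every $\epsilon$.

If $\Sigma$ is a multiple of the identity, then $\rho=\dim K/d$, and the critical base learning rate is

$$c_*=\sqrt{d/\dim K}.$$

The predicted threshold $c=1$ is thus the limit in which almost all directions are flat. The same value of $\rho$ arises for every $\Sigma$ when $K$ is spanned by coordinate axes. Arbitrarily weak noise on unused coordinates therefore changes the exponent as much as strong noise does.

When the second moment is constant, the law holds on both sides of the threshold and the error exponent is exact.

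**Theorem 3.6.** Suppose Assumptions 3.1 and 3.3 hold and $S(x)\equiv\Sigma$. Then (3.2) holds almost surely for all $c,\epsilon>0$.

Suppose also that $\Sigma\succ0$ and that the solution set is $x^*+K\ne\mathbb R^d$. Then $\mathbb P(\mathcal C)=1$ if $c^2\rho<1$, and $\mathbb P(\mathcal C)=0$ if $c^2\rho\ge1$. If, in addition, $f-f^*$ is at least a positive multiple of $\operatorname{dist}(\cdot,x^*+K)$, then almost surely

$$\limsup_{t\to\infty}\frac{\log(f(x_t)-f^*)}{\log t}=\frac{c^2\rho-1}{2}.$$

The effect persists when the directions in $K$ are only nearly flat.

**Theorem 3.7 (Height of the plateau).** Suppose Assumptions 3.1 and 3.3 hold, $S(x)\equiv\Sigma$, $\rho>0$ and $x_0=0$. Fix $c,\epsilon>0$, and run AdaGrad++ on $f(x)+\frac\mu2\|x\|^2$ with the oracle $\mathcal G(x)+\mu x$. Then, in probability as $\mu\to0$,

$$\frac{\log\sup_t\eta_t}{\log(1/\mu)}\longrightarrow\frac{c^2\rho}{1+c^2\rho}.$$

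The regularized minimizer has norm at most $\|x^*\|$. So even on strongly convex problems, the distance traveled can exceed the distance to the solution by a power of $1/\mu$.

## 4 Adam++: growth law and divergence

### 4.1 Growth law

Momentum does not affect the exponent. The second-moment rule affects it only through the limiting preconditioner.

**Theorem 4.1.** Theorems 3.4–3.7 hold for Case 1 of Adam++ with the same $\rho$.

In Case 2, Theorem 3.4 holds. Moreover, under Assumptions 3.1–3.3, the limit $B_\infty=\lim_tH_t/\sqrt t\succ0$ exists almost surely. With $\rho=\rho(B_\infty,I/d)$, (3.2) holds almost surely on $\mathcal C$, and almost surely if $S$ is constant.

### 4.2 No base learning rate is safe

For $\alpha\in(0,1]$, let $a=(-\alpha^2,\alpha)^\top$ and consider

$$f(x)=|\langle a,x\rangle|,\qquad \mathcal G(x)=\operatorname{sgn}(\langle a,x\rangle)\,a+(0,\zeta)^\top,\qquad\zeta\sim\mathrm{Unif}[-1,1].\tag{4.1}$$

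**Theorem 4.2.** Let $c,p>0$ and $\alpha\le\min\{1,c/\sqrt{108(p+3)}\}$. Run AdaGrad++ or Adam++ on (4.1), with any $x_0$, $\epsilon$ and $\delta$. In Case 2, assume $\lambda<1$ or $\beta_1<\beta_2$. Then almost surely

$$f(x_t)\ge t^p\quad\text{and}\quad f(\bar x_t)\ge t^p\qquad\text{for all large }t,$$

and $f(\bar x_{\tau(T)})\to\infty$.

On the same problem, the error tends to zero almost surely for the last iterate of DoG, and for the uniform average of AdaGrad with any fixed learning rate.

This is compatible with the bounds of Tao et al., because the distances in those bounds diverge here. The failure comes from combining a Euclidean distance with an entry-wise preconditioner.

## 5 A preconditioner-weighted distance

### 5.1 Algorithm

The *weighted variant* replaces $W_t=I/d$ in (2.1) by

$$W_t=H_{t-1}/\operatorname{tr}H_{t-1}.\tag{5.1}$$

It needs no additional memory or hyperparameters. It agrees with the original rule when $H_{t-1}$ is a multiple of the identity.

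### 5.2 Convergence guarantee

**Theorem 5.1.** Run weighted AdaGrad++ under Assumptions 3.1 and 3.2.

1. Let $c<1$. The probability that $f(x_t)-f^*\le t^{-(1-c^2)/2+o(1)}$ tends to one as $\epsilon\to0$. If $S$ is constant, it equals one for every $\epsilon$.
2. Under Assumption 3.3, Theorems 3.5 and 3.6 hold with $\rho$ replaced by $\rho_w=\rho(B_*,B_*/\operatorname{tr}B_*)$. We have $\rho_w\le1$, with strict inequality if $\Sigma\succ0$ and $K\ne\mathbb R^d$.

Part 1 allows any nonempty solution set. Its exponent cannot be improved, and no $c>1$ works on all problems. Indeed, the absolute value of the first coordinate, with isotropic additive noise, has $\rho_w\to1$ as $d\to\infty$. By Part 2, the weighted method solves (4.1) with the default $c=1$.

The weighting (5.1) is forced in the following sense.

**Proposition 5.2.** Let $B,W$ be positive diagonal matrices with $\operatorname{tr}W=1$. Then $\rho(B,W)\le1$ for all subspaces $K$ and all $\Sigma\succ0$ with $\Sigma_{ii}=B_{ii}^2$ if and only if $W=B/\operatorname{tr}B$.

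## 6 Conclusion

When the solution set has noisy flat directions, the learning rate of AdaGrad++ and Adam++ measures diffusion along that set. A single trace determines its growth, the error exponent, the critical base learning rate and the plateau under weak regularization. The formula also explains why the methods can diverge and which norm corrects them.

Our results are asymptotic, for a fixed problem with a bounded, nondegenerate oracle. We leave open the exact exponent for other unbounded solution sets, such as cones, and for nonconvex losses.

# Appendix

## A Related work

**Parameter-free optimization.** Carmon and Hinder (2022) showed that a constant SGD step satisfying an implicit distance-over-gradients equation with $c<1$ is near-optimal. Ivgi et al. (2023) chose $c=1$ for DoG on this basis. They also gave a deterministic high-dimensional example in which the distance grows like $\sqrt t$, which is the closest precedent for our law. Khaled and Jin (2024) analyze tamed variants under benign noise. Moshtaghifar et al. (2025) obtain bounded iterates through dual averaging.

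**Adaptive gradient methods.** The norm of the preconditioner is standard in the analysis of AdaGrad (Duchi et al., 2011). Ou and Wang (2026) rule out uniform last-iterate rates for AdaGrad using an oracle that stays silent for long periods, which Assumption 3.1 excludes. Besançon and Le (2026) show that diagonal AdaGrad with a large fixed learning rate can diverge on a convex function of exponential growth. Collins-Woodfin et al. (2024) compute learning rate curves for other adaptive rules in a high-dimensional limit.

**Techniques.** We borrow three devices. The shifted iterate that removes momentum is standard; see Ghadimi et al. (2015). Using earlier iterates as comparators follows Shamir and Zhang (2013). Projecting the noise onto the solution set is in the spirit of Katzenberger (1991) and Li et al. (2022).

## B Basic estimates

Translate so that $x_0=0$. This appendix uses only Assumption 3.1. It covers Cases 0–2, all momentum parameters and both choices of $W_t$. The letter $C$ denotes constants that depend only on $d,G,\sigma,c,\delta,\beta_1,\beta_2,\lambda$. In particular, they do not depend on $\epsilon$.

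Let $\mathcal F_t$ be generated by $g_0,\dots,g_{t-1}$, and write

$$\bar g_t=\mathbb E[g_t\mid\mathcal F_t],\quad \xi_t=g_t-\bar g_t,\quad S_t=S(x_t),\quad F_t=f(x_t)-f^*,$$

$$B_t=\frac{H_{t-1}}{\sqrt t},\qquad \omega_t=\log\frac{\eta_t}{\eta_{t-1}},\qquad \Delta_t=\|B_{t+1}-B_t\|+\|B_t-B_{t-1}\|+\frac1t.$$

Since $W_t\preceq I$ and $H_t\succeq\delta I$, we always have

$$\max\{\eta_t,\|x_t\|\}\le\epsilon(1+cG/\delta)^t.\tag{B.1}$$

**The good event.** Fix a large integer $N\ge C$. Call a bounded martingale difference sequence $(Z_k)$ *regular* if

$$\Big|\sum_{k<t}Z_k\Big|\le t^{2/3},\qquad\Big|\sum_{k=n}^{t-1}\frac{Z_k}{\sqrt k}\Big|\le2(\log t)^{3/4}\qquad(N\le n\le t).$$

We use finitely many such sequences, starting with the entries of $g_kg_k^\top-S_k$. Let $\mathcal E_N$ be the event that all of them are regular and that the bounds (B.7) below hold.

The later sequences start at time $N$. To make them bounded, we stop them at the first failure of (B.2). This stopping is predictable and has no effect on $\mathcal E_N$. By Lemma G.1 and the union bound after (B.7), $\mathbb P(\mathcal E_N)\to1$ as $N\to\infty$, uniformly in $\epsilon$ and in the problem. Almost every outcome therefore lies in some $\mathcal E_N$. From now on we work on $\mathcal E_N$, at times at least $N$.

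**The preconditioner.** Regularity gives $\sum_{k<t}g_{k,i}^2\ge t\sigma^2/2$ for $t\ge N-1$. In Case 2, $s_{t-1}^2\ge\sum_{k<t}v_k\ge(1-\beta_2)\sum_{k<t}g_k^2$. Hence in every case

$$C^{-1}I\preceq B_t\preceq CI\qquad(t\ge N-1).\tag{B.2}$$

In Cases 0 and 1, $\Delta_t\le C/t$. In Case 2, $B_t-\delta I/\sqrt t$ is nondecreasing and bounded, so $B_t$ has bounded variation and converges. Thus

$$\Delta_t\to0,\qquad\sum_{k=n}^t\Delta_k\le C\Big(1+\log\frac tn\Big),\qquad\sum_k\Delta_kk^{-1/4}<\infty.\tag{B.3}$$

We have $\|x_t-x_{t-1}\|\le C\eta_{t-1}/\sqrt t$ and $W_t\preceq(1+C\|B_t-B_{t-1}\|)W_{t-1}$. It follows that

$$\|x_t\|\le C\eta_t,\qquad\omega_t\le C\big(t^{-1/2}+\|B_t-B_{t-1}\|\big).\tag{B.4}$$

Also, $\omega_t>0$ implies $\eta_t=\|x_t\|_{W_t}\le\|x_t\|$.

**Removing momentum.** Put

$$\kappa_t=\frac{\beta_{1t}}{1-\beta_{1t}},\qquad\Gamma_t=c\eta_tH_t^{-1},\qquad z_t=x_t+\kappa_{t-1}(x_t-x_{t-1}).$$

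The identity $(1+\kappa_t)m_t=g_t+\kappa_tm_{t-1}$ gives

$$z_{t+1}-z_t=-\Gamma_tg_t-(\kappa_t\Gamma_t-\kappa_{t-1}\Gamma_{t-1})m_{t-1}.$$

Since $|\kappa_t-\kappa_{t-1}|\le C/t$, we obtain

$$z_{t+1}=z_t-\frac{c\eta_t}{\sqrt t}\big(B_t^{-1}g_t+r_t\big),\qquad\|r_t\|\le C(\Delta_t+\omega_t),\qquad\|z_t-x_t\|\le\frac{C\eta_t}{\sqrt t}.\tag{B.5}$$

**An energy inequality.** For a comparator $u$, set $w_k=(z_k-u)/\eta_k$ and $V_k=\|w_k\|_{B_k}^2$. Then

$$e^{2\omega_{k+1}}V_{k+1}\le(1+C\Delta_k)V_k-\frac{2c\,(f(x_k)-f(u))}{\eta_k\sqrt k}-\frac{2c}{\sqrt k}\langle\xi_k,w_k\rangle+\frac Ck.\tag{B.6}$$

To see this, expand the squared $B_k$-norm of $e^{\omega_{k+1}}w_{k+1}=w_k-ck^{-1/2}(B_k^{-1}g_k+r_k)$. There are three errors to control.

- Replacing $B_k$ by $B_{k+1}$ costs at most $C\Delta_k(V_k+1/k)$.
- The cross term with $r_k$ is at most $C(\Delta_k+k^{-1/2})\sqrt{V_k/k}\le C(\Delta_kV_k+1/k)$.
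- Convexity and (B.5) give $\langle\bar g_k,w_k\rangle\ge(f(x_k)-f(u))/\eta_k-C/\sqrt k$.

**Lemma B.1.** For $t\ge2N$,

$$F_t\le\frac{C\eta_t}{\sqrt t}\Big(\log^2t+\frac{\|x^*\|^2}{\eta_{\lceil t/2\rceil}^2}\Big).$$

*Proof.* Fix $N\le n\le t\le2n$ and $u\in\{x_n,x^*\}$. Let

$$L=C_1\Big(V_n+\frac{t-n+1}{n}\log n\Big),$$

where $C_1\ge1$ is chosen below. Given $\mathcal F_n$, the maximal Azuma inequality shows that with probability at least $1-2n^{-3}$,

$$\max_{j\le t}\Big|\sum_{k=n}^j\mathbb 1\{V_k\le L\}\frac{\langle\xi_k,w_k\rangle}{\sqrt k}\Big|\le C\sqrt{\frac{L(t-n+1)\log n}{n}}\le\frac{CL}{\sqrt{C_1}}.\tag{B.7}$$

The total failure probability over all $n,t,u$ is $O(1/N)$.

Suppose that $f(x_k)\ge f(u)$ for all $k\in[n,t]$, and set

$$A_j=V_j+\sum_{k=n}^{j-1}\frac{2c\,(f(x_k)-f(u))}{\eta_k\sqrt k}.$$

As long as $V_n,\dots,V_{j-1}\le L$, summing (B.6) gives

$$A_j\le CL/\sqrt{C_1}+C\sum_{k=n}^{j-1}\Delta_kA_k.$$

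The discrete Grönwall inequality and (B.3) yield $A_j\le CL/\sqrt{C_1}$, which is at most $L$ for large $C_1$. By induction, $A_{t+1}\le L$. Therefore

$$\sum_{k=n}^t(f(x_k)-f(u))\le C\eta_t\sqrt t\Big(V_n+\frac{t-n+1}{n}\log n\Big).\tag{B.8}$$

Now let $\ell_0=\lfloor t/2\rfloor$, $\ell_{j+1}=\lfloor\ell_j/2\rfloor$ and $E_j=\min_{t-\ell_j\le k\le t}F_k$. Taking $u=x^*$ and $n=\lceil t/2\rceil$ in (B.8) gives

$$E_0\le C\eta_tt^{-1/2}\big(\log t+\|x^*\|^2/\eta_n^2\big).$$

Next let $n$ attain $E_j$. If $n\ge t-\ell_{j+1}$, then $E_{j+1}=E_j$. Otherwise apply (B.8) with $u=x_n$, for which $V_n\le C/n$. All terms on the left are nonnegative, so

$$(\ell_{j+1}+1)(E_{j+1}-E_j)\le C(\ell_j+1)\,\eta_tt^{-1/2}\log t.$$

In both cases $E_{j+1}\le E_j+C\eta_tt^{-1/2}\log t$. After $O(\log t)$ steps, $\ell_j=0$ and $E_j=F_t$. ∎

**Lemma B.2.** If $\eta_n\ge4\|x^*\|$ and $t\ge n$, then

$$\log(\eta_t/\eta_n)\le C\log(t/n)+C(\log t)^{3/4}.$$

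*Proof.* Take $u=x^*$, so that $V_k\le C$ for $k\ge n$. If $\omega_{k+1}>0$, then $\|w_{k+1}\|\ge3/4-C/\sqrt k\ge1/2$. Hence $(e^{2\omega_{k+1}}-1)V_{k+1}\ge\omega_{k+1}/C$. Now sum (B.6), using (B.3) and the regularity of $\mathbb 1\{\eta_k\ge4\|x^*\|\}\langle\xi_k,w_k\rangle$. ∎

## C The balance identity

This appendix also covers all versions of the algorithm. Let $B$ be a positive diagonal matrix, possibly random. Let $W=I/d$ or $W=B/\operatorname{tr}B$, according to the variant, and put $\gamma=c^2\rho(B,W)/2$. Call a time $k$ *$\theta$-good* if

$$\max\Big\{k^{-1/2},\ \|B_k-B\|,\ \|S_k-\Sigma\|,\ \frac{\operatorname{dist}(x_k,K)}{\eta_k},\ \sqrt k\,\|U^\top\bar g_k\|\Big\}\le\theta.$$

The last entry vanishes under Assumption 3.3. It is needed only for Theorem 3.7.

**Lemma C.1.** Let $\theta\le1/C$. If every time in $[n,t]$ is $\theta$-good, then

$$\Big|\log\frac{\eta_t}{\eta_n}-\gamma\log\frac tn\Big|\le C\theta\log\frac tn+C(\log t)^{3/4}.$$

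*Proof.* Let $J_k=J(B_k)$, and let $P_k=J_kB_k$ be the $B_k$-orthogonal projection onto $K$. Each $P_k$ is the identity on $K$. So by (B.2), for every $x$,

$$\|x-P_kx\|\le C\operatorname{dist}(x,K),\qquad\|(P_{k+1}-P_k)x\|\le C\Delta_k\operatorname{dist}(x,K).\tag{C.1}$$

Set $p_k=P_kz_k/\eta_k$ and $q_k=\|p_k\|_W^2\le C$. By (B.5),

$$e^{\omega_{k+1}}p_{k+1}=p_k-\frac c{\sqrt k}J_kg_k+r_k',\qquad r_k'=-\frac c{\sqrt k}P_kr_k+\frac{(P_{k+1}-P_k)z_{k+1}}{\eta_k}.$$

Since $k$ and $k+1$ are good, $\|r_k'\|\le C\theta(\Delta_k+\omega_k)$.

Consider the bounded matrix-valued martingale difference

$$Z_k=-2cJ_k\xi_kp_k^\top+c^2k^{-1/2}J_k(g_kg_k^\top-S_k)J_k.$$

It does not depend on $B$. Goodness gives $\|J_k\bar g_k\|\le C\theta/\sqrt k$ and $\operatorname{tr}(WJ_kS_kJ_k)=\rho(B,W)+O(\theta)$. Taking squared $W$-norms therefore yields

$$e^{2\omega_{k+1}}q_{k+1}=q_k+\frac{2\gamma}k+\frac{\operatorname{tr}(WZ_k)}{\sqrt k}+O\big(\theta(\Delta_k+\omega_k)\big).$$

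If $\omega_{k+1}>0$, then $\|x_{k+1}\|_{W_{k+1}}=\eta_{k+1}$. Together with (C.1), (B.5) and $\|W_{k+1}-W\|\le C\theta$, this gives $q_{k+1}=1+O(\theta)$. Also $\omega_{k+1}\le C\theta$ by (B.4). Whether or not $\omega_{k+1}>0$, we conclude that

$$2\omega_{k+1}+q_{k+1}-q_k=\frac{2\gamma}k+\frac{\operatorname{tr}(WZ_k)}{\sqrt k}+O\big(\theta(\Delta_k+\omega_k+\omega_{k+1})\big),\tag{C.2}$$

with implied constant at most $C$. Sum over $n\le k<t$, using (B.3), $\omega_n\le C$ and the regularity of the entries of $Z_k$. For small $\theta$, the error $O(\theta\log(\eta_t/\eta_n))$ is absorbed into the left side. ∎

**Lemma C.2.** Suppose Assumption 3.3 holds. Almost surely on the event that $B_t\to B$ and $S_t\to\Sigma$, we have $\eta_t=t^{\gamma+o(1)}$ and $F_t\le t^{\gamma-1/2+o(1)}$. If $\Sigma\succ0$ and $K\ne\mathbb R^d$, then also

$$\limsup_{t\to\infty}\frac{\sqrt t}{\eta_t}\operatorname{dist}(x_t,x^*+K)>0.\tag{C.3}$$

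*Proof.* By (3.1) and Lemma B.1,

$$\operatorname{dist}(x_t,K)\le C_f+O(\eta_tt^{-1/2}\log^2t).\tag{C.4}$$

If $\eta_t\to\infty$, then for each $\theta$ all large times are good. Lemma C.1 gives $\eta_t=t^{\gamma+o(1)}$.

Suppose instead that $\eta_t$ is bounded. We must show that $\gamma=0$. Each diagonal entry of $\Gamma_k^{-1}$ is a product of monotone sequences, with size and total variation at most $C\sqrt t/\epsilon$ on $[0,t]$. Sum the identities $m_k=-\Gamma_k^{-1}(x_{k+1}-x_k)$ and $g_k-m_k=\kappa_k(m_k-m_{k-1})$ by parts. This gives the deterministic bound

$$\Big\|\sum_{k<t}g_k\Big\|\le C+\frac{C\sqrt t}{\epsilon}\max_{k\le t}\|x_k\|.\tag{C.5}$$

If $\gamma>0$, some fixed $u\in K$ has $u^\top\Sigma u>0$. Then $\sum_{k<t}\langle u,g_k\rangle$ is a martingale whose conditional variances tend to $u^\top\Sigma u$. By (C.5) it is $O(\sqrt t)$, contradicting Lemma G.2(a). This proves the law for $\eta_t$, and Lemma B.1 gives the bound on $F_t$.

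For (C.3), take a unit vector $y\perp K$. Regularity gives $t^{-1}\sum_{k<t}g_kg_k^\top\to\Sigma\succ0$, so $\limsup_t|\langle y,B_t^{-1}g_t\rangle|>0$. Since $r_t\to0$, (B.5) shows that $|\langle y,z_{t+1}-z_t\rangle|$ exceeds a positive multiple of $\eta_t/\sqrt t$ infinitely often. This quantity is at most $C\max_{|j-t|\le1}\operatorname{dist}(x_j,x^*+K)$. Since $\eta_{t+1}\le C\eta_t$, (C.3) follows. ∎

## D Proofs of Theorems 3.4–3.7 and 4.1

**Proof of Theorem 3.4.** If $K=\{0\}$, then (C.4) gives $\|x_t\|\le C_f+\eta_t/2$ for large $t$. Any late increase of $\eta_t$ therefore ends at a value at most $2C_f$.

If $\mathcal G$ takes values in $K^\perp$, then $J_{t+1}m_t=0$. Hence

$$P_{t+1}x_{t+1}-P_tx_t=(P_{t+1}-P_t)x_t.$$

By (C.1) and (C.4), for large $n$ and $t\ge n$,

$$\|x_t\|\le\|P_nx_n\|+O(\log t)+C\eta_t\Big(n^{-1/4}+\sum_{k\ge n}\Delta_kk^{-1/4}\Big).$$

By (B.3), we can fix $n$ so that the last term is at most $\eta_t/2$. Then $\eta_t=O(\log t)$. In both parts, Lemma B.1 gives the rate. ∎

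**Proof of Theorem 3.5.** On $\mathcal C$ we have $S_t\to\Sigma$, and hence $B_t\to B_*$ by regularity. Part 1 follows from Lemma C.2. If $\gamma>1/2$, then (C.3) contradicts (3.1) on $\mathcal C$, which proves Part 3.

For Part 2, it suffices to show that $\mathcal E_N\subseteq\mathcal C$ for fixed $N$ and all small $\epsilon$. Fix $b\in(\gamma,1/2)$. Choose $\theta$ small enough for Lemma C.1, with $\gamma+C\theta<b$. Let $M=\max\{1,4\|x^*\|,2C_f/\theta\}$, and let $t_1$ be the first time with $\eta_t\ge M$.

If $t_1=\infty$, Lemma B.1 gives convergence. Otherwise, (B.1) bounds $t_1$ below by a deterministic quantity that tends to infinity as $\epsilon\to0$.

Put $n=\Lambda t_1$, where $\Lambda\ge2$ is a large fixed integer. Since $\eta_{t_1}\le CM$, Lemma B.2 gives

$$\log\eta_n\le\log(CM)+C\log\Lambda+C(\log n)^{3/4}=o(\log t_1).\tag{D.1}$$

In particular, $\eta_k\le k^b$ on $[t_1,n]$. Suppose that $T>n$ is the first later time with $\eta_T>T^b$. Then $\eta_k\le Ck^b$ on $[t_1,T]$, and Lemma B.1 gives

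$$F_k\le Ck^{b-1/2}\log^2k\qquad(2t_1\le k\le T).$$

This bound is uniformly small as $\epsilon\to0$. On this interval, therefore, $\|S_k-\Sigma\|=o(1)$ and $\operatorname{dist}(x_k,K)\le2C_f\le\theta\eta_k$. For $k\in[n,T]$, regularity now yields

$$\Big|\frac1k\sum_{j<k}g_{j,i}^2-\Sigma_{ii}\Big|\le\frac{2G^2}\Lambda+o(1).$$

For large $\Lambda$ and small $\epsilon$, every time in $[n,T]$ is thus $\theta$-good for $B_*$. Lemma C.1 and (D.1) give

$$\log\eta_T\le(\gamma+C\theta+o(1))\log T<b\log T,$$

a contradiction. Hence $\eta_t\le t^b$ for all $t\ge t_1$, and $F_t\to0$. ∎

**Proof of Theorem 3.6.** Regularity gives $\|B_t-B_*\|\le Ct^{-1/3}$. When the solution set is $x^*+K$, the event $\mathcal C$ forces $\operatorname{dist}(x_t,x^*+K)\to0$. Lemma C.2 therefore proves every claim except nonconvergence at $c^2\rho=1$.

In that case $\eta_t=t^{1/2+o(1)}$. By (C.4), the times $k$ and $k+1$ are $k^{-1/4}$-good for all large $k$. With $\theta=k^{-1/4}$, the errors in (C.2) are summable, by (B.3) and $\sum_{k\le t}\omega_k=O(\log t)$. Thus

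$$2\log\frac{\eta_t}{\sqrt t}=\sum_{k=N}^{t-1}\frac{\operatorname{tr}(WZ_k)}{\sqrt k}+O(1).$$

Here $W$ is deterministic, so the sum is a martingale with bounded increments. By Lemma G.2(b), it does not tend to $-\infty$. Hence $\limsup_t\eta_t/\sqrt t>0$, and (C.3) rules out convergence. ∎

**Proof of Theorem 3.7.** Let $\nu=1/\log(1/\mu)$. We first replace the penalty by the radial convex function $\psi$ with

$$\psi(0)=0,\qquad\nabla\psi(x)=\mu x\min\{1,\nu/(\mu\|x\|)\}.$$

The two runs agree while $\|x_t\|\le\nu/\mu$. For small $\mu$, the new oracle satisfies Assumption 3.1 with constants $G+1$ and $\sigma/2$, and its second moment is $\Sigma+O(\nu)$. Every minimizer of $f+\psi$ has norm at most $\|x^*\|$. Lemma B.1 therefore gives, with $C'$ independent of $\mu$,

$$f(x_t)-f^*+\psi(x_t)\le\tfrac\mu2\|x^*\|^2+C'\eta_tt^{-1/2}\log^2t\qquad(t\ge2N).\tag{D.2}$$

*Step 1: the growth starts.* We claim that for all $M,\pi>0$, there is $n$ such that $\mathbb P(\eta_n\le M)\le\pi$ for all small $\mu$.

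Otherwise there are $n_j\to\infty$ and $\mu_j\le1/n_j$ for which this probability exceeds $\pi$. Fix a unit vector $u\in K$ with $u^\top\Sigma u>0$. On the event $\eta_{n_j}\le M$, we have $|\langle u,\bar g_k\rangle|\le\mu_j\sqrt dM$ for $k\le n_j$. So (C.5) gives

$$\Big|\sum_{k<t}\langle u,\xi_k\rangle\Big|\le C''\sqrt t\qquad(t\le n_j),$$

with $C''$ independent of $j$. These increments are bounded and have constant conditional variance $u^\top\Sigma u$. By Lemma G.2(c) and the portmanteau theorem, a Brownian motion would stay within a fixed multiple of $\sqrt s$ for all $s\in[0,1]$ with probability at least $\pi$. This contradicts its law of the iterated logarithm at zero.

*Step 2: the growth follows the law.* Fix a small $\theta$ and a large $N$. Take $M\ge\max\{1,4\|x^*\|,4C_f/\theta\}$ and then a large $n$. Work on $\mathcal E_N\cap\{\eta_n\ge M\}$, whose probability can be made arbitrarily close to one.

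Let $T$ be the first time with $\mu\eta_T\sqrt T\ge\theta^2$. By (B.1), $T\to\infty$ uniformly as $\mu\to0$. For $k\in[n,T]$,

$$\sqrt k\,\|U^\top\bar g_k\|\le C\mu\eta_k\sqrt k\le C\theta^2\le\theta.$$

By (D.2), (3.1) and regularity, these times also satisfy the other conditions of $\theta$-goodness for $B_*$. For small $\mu$, Lemma C.1 and the definition of $T$ give

$$\log\eta_T=(\gamma+O(\theta))\log T,\qquad\log\eta_T+\tfrac12\log T=\log(\theta^2/\mu)+O(1).$$

Consequently,

$$\frac{\log\eta_T}{\log(1/\mu)}=\frac{c^2\rho}{1+c^2\rho}+O(\theta).$$

*Step 3: the growth stops.* Let $T'=\lceil T\log^6T\rceil$. Lemma B.2 gives $\log\eta_{T'}=\log\eta_T+o(\log T)$. In particular, $C\eta_{T'}<\nu/\mu$.

Suppose $t>T'$ is the first later time at which the learning rate increases. Then $\eta_t\le\|x_t\|<\nu/\mu$, so $\psi(x_t)\ge\mu\eta_t^2/2$. Since $\eta_t\ge4\|x^*\|$, (D.2) yields

$$\theta^2\sqrt{t/T}\le\mu\eta_t\sqrt t\le4C'\log^2t.$$

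For large $T$, this is false for every $t>T'$. Hence $\sup_t\eta_t=\eta_{T'}$, and the truncation is never active. Letting $\theta\to0$ completes the proof. ∎

**Proof of Theorem 4.1.** None of the preceding proofs used $\beta_1=0$, and the proof of Theorem 3.4 applies to all cases. In Case 2, $B_t$ converges, as noted after (B.2). Apply Lemma C.2 with $B=B_\infty$. ∎

## E Proof of Theorem 4.2

Here we keep the original coordinates of (4.1), and constants may depend on $\alpha$. The second moment is the constant matrix $\Sigma=aa^\top+\operatorname{diag}(0,1/3)\succ0$. The subspace $K$ is spanned by $u=(1,\alpha)^\top/\sqrt{1+\alpha^2}$.

**The exponent.** Since $|g_{t,1}|=\alpha^2$ and $|g_{t,2}|\le2$, in Cases 1 and 2 we have $B_t\to B=\operatorname{diag}(\alpha^2,b)$ with $b\le2$. Thus

$$\rho(B,I/2)=\frac{u^\top\Sigma u}{2(u^\top Bu)^2}=\frac{1+\alpha^2}{6\alpha^2(1+b)^2}\ge\frac1{54\alpha^2}.$$

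Lemma C.2 gives $\eta_t=t^{\gamma+o(1)}$ with $\gamma\ge p+3$.

**Anti-concentration.** Condition on $\mathcal F_t$, and regard the next step as a Lipschitz function of the new noise $\zeta\in[-1,1]$. Write $m$ and $H$ for the second coordinates of $m_t$ and $H_t$. For almost every $\zeta$,

$$\Big(\frac mH\Big)'=\frac1H\Big(1-\beta_{1t}-\frac{mH'}H\Big).$$

In Case 1, $|mH'/H|\le C/t$. In Case 2,

$$\Big|\frac{mH'}H\Big|\le(1-\beta_2)\frac{(1+\alpha)^2}{\max_{k<t}v_{k,2}}.$$

The variables $|g_{k,2}|$ are i.i.d. with essential supremum $1+\alpha$. Arbitrarily long runs near that value occur almost surely, so the last fraction tends to one. Our hypothesis gives $\lim_t\beta_{1t}<\beta_2$. In both cases, therefore, $(m/H)'$ lies between $1/(C\sqrt t)$ and $C/\sqrt t$ for large $t$.

The first coordinate of $x_{t+1}$ does not depend on $\zeta$. Hence

$$\langle a,x_{t+1}\rangle'\le-\frac{\eta_t}{C\sqrt t},\qquad|\eta_{t+1}'|\le\frac{C\eta_t}{\sqrt t}.$$

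By Lemma B.1, $|\langle a,x_{t+1}\rangle|\le F_t+C\eta_t/\sqrt t=o(\eta_t)$, uniformly in $\zeta$. It follows that

$$\big(\eta_{t+1}\langle a,x_{t+1}\rangle\big)'\le-\frac{\eta_t^2}{C\sqrt t}.$$

This is the only term of $\sum_{k\le t+1}\eta_k\langle a,x_k\rangle$ that depends on $\zeta$, and $\sum_{k\le t+1}\eta_k\le Ct\eta_t$. Since $\zeta$ is uniform, almost surely for all large $t$,

$$\mathbb P\big(f(x_{t+1})\le(t+1)^p\ \text{ or }\ f(\bar x_{t+2})\le(t+2)^p\ \big|\ \mathcal F_t\big)\le\frac{Ct^{p+3/2}}{\eta_t}\le t^{-3/2+o(1)}.$$

These events are $\mathcal F_{t+1}$-measurable. The conditional Borel–Cantelli lemma proves both lower bounds. Since $\log\eta_T=O(\log T)$, Lemma G.2(e) gives $\tau(T)\to\infty$, so $f(\bar x_{\tau(T)})\to\infty$.

**DoG.** In Case 0, $B_t\to(\operatorname{tr}\Sigma/2)^{1/2}I$. The corresponding trace is $u^\top\Sigma u/\operatorname{tr}\Sigma<1$, so Lemma C.2 gives convergence at $c=1$.

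**AdaGrad.** In Case 1, Taylor expansion under (B.2) gives

$$B_{k+1}-B_k=\frac1{2k}B_k^{-1}\big(\operatorname{diag}(g_k^2)-B_k^2\big)+O(k^{-3/2}).\tag{E.1}$$

This does not depend on the learning rate. For a fixed learning rate $\eta$, let $D_k=\|x_k-x^*\|_{B_k}^2$. As long as $\|B_k-B_*\|\le Ck^{-1/3}$, (E.1) implies

$$\mathbb E[D_{k+1}\mid\mathcal F_k]\le(1+Ck^{-4/3})D_k-\frac{2\eta F_k}{\sqrt{k+1}}+\frac{C\eta^2}k.$$

Stop at the first failure of this condition after time $N$, which never occurs under regularity. Apply Lemma G.2(d) to $D_k/\log^2k$. We obtain $\sum_kF_k/(\sqrt k\log^2k)<\infty$ almost surely. Hence $t^{-1}\sum_{k<t}F_k\to0$, and convexity finishes the proof. ∎

## F Proofs for Section 5

**Proof of Proposition 5.2.** Write $J=J(B)$. The matrix $B^{1/2}JB^{1/2}$ is an orthogonal projection, so $JBJ=J\preceq B^{-1}$. For $W=B/\operatorname{tr}B$, this gives

$$\rho(B,W)=\frac{\operatorname{tr}(J\Sigma)}{\operatorname{tr}B}\le\frac{\operatorname{tr}(B^{-1}\Sigma)}{\operatorname{tr}B}=1.$$

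The bound holds for all $\Sigma\succeq0$ with the given diagonal. It is strict if $\Sigma\succ0$ and $K\ne\mathbb R^d$.

Conversely, suppose the bound holds for $W$. By continuity it holds for $\Sigma=B\mathbf 1\mathbf 1^\top B$. Take $y\perp B\mathbf 1$ and $K=\operatorname{span}(\mathbf 1+hy)$. Then $JB\mathbf 1=\mathbf 1+hy+O(h^2)$, so

$$\rho(B,W)=\|JB\mathbf 1\|_W^2=1+2h\,y^\top W\mathbf 1+O(h^2).$$

Both signs of $h$ are allowed, so $y\perp W\mathbf 1$. Hence $W\mathbf 1$ is parallel to $B\mathbf 1$, and $W=B/\operatorname{tr}B$. ∎

**Proof of Theorem 5.1.** The proofs of Theorems 3.5 and 3.6 apply to both choices of $W_t$. Together with the preceding calculation, they give Part 2.

For Part 1 we need a replacement for Lemma C.1 that does not use $K$. Suppose that $\|B_k-B_*\|$, $\|S_k-\Sigma\|$ and $\|x^*\|/\eta_k$ are all at most a small $\theta$ on $[n,t]$. We claim that

$$\log\frac{\eta_t}{\eta_n}\le\Big(\frac{c^2}2+C\theta\Big)\log\frac tn+C(\log t)^{3/4}.\tag{F.1}$$

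Take $u=x^*$ in the definition of $w_k$ and $V_k$, so that $\|w_k\|\le C$. Without momentum, we have exactly

$$e^{2\omega_{k+1}}V_{k+1}=\|w_k\|_{B_{k+1}}^2-\frac{2c}{\sqrt{k+1}}\langle g_k,w_k\rangle+\frac{c^2}{k+1}\|g_k\|_{B_{k+1}^{-1}}^2.$$

By (E.1) and $\langle\bar g_k,w_k\rangle\ge0$, the right side is at most

$$V_k-\frac{2c}{\sqrt k}\langle\xi_k,w_k\rangle+\frac{Y_k}k+Ck^{-3/2},$$

where

$$Y_k=\tfrac12w_k^\top B_k^{-1}\big(\operatorname{diag}(g_k^2)-B_k^2\big)w_k+c^2\|g_k\|_{B_k^{-1}}^2.$$

The variable $Y_k$ is bounded, and $\mathbb E[Y_k\mid\mathcal F_k]=c^2\operatorname{tr}B_*+O(\theta)$. If $\omega_{k+1}>0$, then (5.1) gives $V_{k+1}=\operatorname{tr}B_*+O(\theta)$. Therefore

$$(e^{2\omega_{k+1}}-1)V_{k+1}\ge2\omega_{k+1}(\operatorname{tr}B_*-C\theta).$$

Sum over $k$, using the regularity of $\langle\xi_k,w_k\rangle$ and $k^{-1/2}(Y_k-\mathbb E[Y_k\mid\mathcal F_k])$, each multiplied by $\mathbb 1\{\eta_k\ge4\|x^*\|\}$. This proves (F.1).

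Now repeat the proof of Theorem 3.5(2) with $\gamma=c^2/2$, with $M=\max\{1,4\|x^*\|/\theta\}$, and with (F.1) in place of Lemma C.1. That proof used Assumption 3.3 only to check the two conditions involving $K$, which (F.1) does not require. Hence $\mathbb P(\mathcal C)\to1$ as $\epsilon\to0$.

On $\mathcal C$, or almost surely when $S$ is constant, we have $S_t\to\Sigma$ and $B_t\to B_*$. Either $\eta_t$ is bounded, or (F.1) applies eventually for every $\theta$. In both cases $\eta_t\le t^{c^2/2+o(1)}$, and Lemma B.1 gives the rate. ∎

## G Auxiliary lemmas

**Lemma G.1.** A martingale difference sequence with $|Z_k|\le C$ is regular with probability tending to one as $N\to\infty$, at a rate that depends only on $C$.

*Proof.* By Azuma's inequality, the first bound fails at time $t$ with probability at most $2\exp(-t^{1/3}/C)$. For the second, consider the sums $\sum_{k=N}^{t-1}Z_k/\sqrt k$ over all $t$ with $\log t<2^{j+1}$. By the maximal Azuma inequality, their largest absolute value exceeds $2^{3j/4}$ with probability at most $2\exp(-2^{j/2}/C)$. Sum these bounds over $t\ge N$ and over $j$ with $2^{j+1}>\log N$. ∎

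**Lemma G.2 (Known results).**

(a) (Freedman, 1975.) Let $X_t$ be a martingale with uniformly bounded increments, and let $T_t$ be the sum of its conditional variances. Almost surely on $\{T_t\to\infty\}$, $\limsup_tX_t/\sqrt{2T_t\log\log T_t}=1$.

(b) (Durrett, 2019, Section 4.3.) A martingale with uniformly bounded increments almost surely either converges to a finite limit or has upper limit $+\infty$ and lower limit $-\infty$.

(c) (McLeish, 1974.) Let $X^{(j)}$ be martingales started at zero, with a common bound on their increments and all conditional variances equal to one. If $n_j\to\infty$, the linear interpolation of $s\mapsto X^{(j)}_{n_js}/\sqrt{n_j}$ converges in law to Brownian motion on $[0,1]$.

(d) (Robbins and Siegmund, 1971.) Suppose nonnegative adapted sequences satisfy $\mathbb E[X_{k+1}\mid\mathcal F_k]\le(1+a_k)X_k-y_k+b_k$, with $\sum_k(a_k+b_k)<\infty$. Then $\sum_ky_k<\infty$ almost surely.

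(e) (Ivgi et al., 2023, Lemma 3.) Every positive nondecreasing sequence satisfies

$$\max_{t\le T}\sum_{k<t}\frac{\eta_k}{\eta_t}\ge\frac1e\Big(\frac T{1+\log(\eta_T/\eta_0)}-1\Big).$$
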